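\documentclass{amsart}
\usepackage[english]{babel}
\usepackage{amsmath, amssymb, amsthm}
\title[Observation of rough strings at finitely many instants]{The optimal loss of derivatives in the observation of rough strings at finitely many instants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\om}{\omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\jb}[1]{\langle #1\rangle}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{deff}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rks}{Remarks}

\begin{document}
\begin{abstract}
Recovering the motion of a homogeneous string with fixed ends from its positions at $n\ge2$ instants costs at least $1/(n-1)$ derivatives. We show that a rough density can lower this cost. The minimum of the loss, over all positive densities in the H\"older--Zygmund class $C^\beta$ and all choices of the instants, is
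\[
\min\Big\{\frac1{n-1},\ \frac{\max(2\beta-1,0)}{n+1}\Big\}.
\]
For $\beta=1/2$ we give an explicit string that is observed at two instants with no loss. If the density has modulus of continuity $o(h^{1/2})$, no finite set of instants achieves this. The proofs combine Diophantine approximation with a rough path estimate of the frequencies.
\end{abstract}
\maketitle

\section{Introduction}
Let $\rho$ be a positive continuous function on $[0,\pi]$. We consider a string of density $\rho$ with both ends fixed:
\begin{equation}\label{string}
\begin{cases}
\rho(x)y''-y_{xx}=0 & \text{in } \R\times(0,\pi),\\
y=0 & \text{in }\R\times\{0,\pi\},\\
y(0)=y_0,\quad y'(0)=y_1 & \text{in }(0,\pi).
\end{cases}
\end{equation}

Finding $y$ from its positions at two instants is the Dirichlet problem for the wave equation in a rectangle. For $\rho=1$ it is a classical ill-posed problem, governed by small divisors (see D. G. Bourgin and R. Duffin \cite{BD}, F. John \cite{John}). In control theory, one asks for an estimate
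\begin{equation}\label{obs}
\|y_0\|_s+\|y_1\|_{s-1}\le C\big(\|y(t_0)\|_r+\dots+\|y(t_{n-1})\|_r\big),\qquad r\ge s,
\end{equation}
where $\|\cdot\|_s$ is the norm of order $s$ in the Sobolev scale of the string.

\begin{deff}
Following \cite{Vest}, we say that $(t_0,\dots,t_{n-1})$ is \emph{strategic} when \eqref{obs} holds for all solutions. The number $\sigma:=r-s$ is the \emph{loss}.
\end{deff}

A. Szij\'art\'o and J. Heged\H us \cite{SH} found strategic pairs with loss $1$ for the loaded string. For $\rho=1$, A. Vest \cite{Vest} proved that $1$ is the smallest possible loss for two instants, and that $n$ well chosen instants give the loss $1/(n-1)$. The latter is also optimal, by Dirichlet's theorem. Related questions on $\R^n$, on symmetric spaces and on spheres are treated by F. Gonzalez, J. Wang, T. Kakehi and J. Christensen \cite{GWKC}.

These optimality results concern the choice of the instants. We ask what can be gained by choosing the string as well: \emph{which loss can be reached with $n$ instants and a density of given regularity?} For boundary or interior observation, roughness is known as an obstacle: some H\"older densities destroy observability (C. Castro and E. Zuazua \cite{CZ}), and milder irregularities lead to estimates with a loss of derivatives (F. Fanelli and E. Zuazua \cite{FZ}). For observation at finitely many instants, it turns out to be useful.

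The reason is that the loss is caused by a thin set of resonant modes, and a rough density can move each of them away from resonance. Pushing them by $k^{-\sigma}$ requires a perturbation with about $K^{1-(n-1)\sigma}$ Fourier coefficients of size $K^{-1-\sigma}$ at frequencies $k\asymp K$. With the best possible cancellation, such a perturbation has regularity $\beta=(1+(n+1)\sigma)/2$. Accordingly, we set
\begin{equation}\label{sigman}
\sigma_n(\beta):=\min\Big\{\frac1{n-1},\ \frac{\max(2\beta-1,0)}{n+1}\Big\},\qquad n\ge2,\ \beta>0.
\end{equation}

The paper is organized as follows. Section \ref{setting} reduces \eqref{obs} to a condition on the frequencies, and section \ref{freq} estimates the frequencies of a rough string.

Section \ref{optimal} contains the main result (see Theorem \ref{main}):\footnote{$C^\beta$ is the H\"older--Zygmund space. For non-integer $\beta$ it is the usual H\"older space. For $\beta=1$ it is the Zygmund class, defined by $|f(x+h)+f(x-h)-2f(x)|\le Ch$.}
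\begin{quote}
\emph{No string with a positive density in $C^\beta$ has a strategic $n$-tuple with loss smaller than $\sigma_n(\beta)$. The loss $\sigma_n(\beta)$ is attained by densities arbitrarily close to $1$ in $C^\beta$.}
\end{quote}
Thus the homogeneous string is optimal in $C^\beta$ if and only if $\beta\ge n/(n-1)$. With two instants, the best loss decreases linearly from $1$ at $\beta=2$ to $0$ at $\beta=1/2$.

The case $\beta=1/2$ is treated in section \ref{noloss}, with a density built from the Rudin--Shapiro sequence (see Theorem \ref{RS}):
\begin{quote}
\emph{Given $t_0\ne t_1$, there are densities arbitrarily close to $1$ in $C^{1/2}$ for which $(t_0,t_1)$ is strategic with no loss.}
\end{quote}
For these strings, the Dirichlet problem in $(t_0,t_1)\times(0,\pi)$ is well posed in the energy space.

In section \ref{endpoint}, we prove that this regularity cannot be improved at all (see Theorem \ref{little}):
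\begin{quote}
\emph{If a positive density has modulus of continuity $o(h^{1/2})$, no finite set of instants is strategic with no loss.}
\end{quote}

Let us mention the closest work on the spectral side. When $\rho$ has an integrable derivative, it is classical that the shift of the $k$-th frequency is given to first order by a Fourier coefficient (see e.g., \cite{AHM}). We need this below one derivative, with a remainder controlled for each $k$, and we obtain it from the ideas of L. C. Young \cite{Young} and T. Lyons \cite{Lyons}. Designing a rough weight in order to avoid resonances is an idea from the construction of breathers (see M. Chirilus-Bruckner and C. E. Wayne \cite{CW}). Finally, R. V. Bessonov \cite{Bessonov} showed that every even sampling measure for a Paley--Wiener space is the spectral measure of a diagonal canonical system with an $A_2$ weight. This gives much freedom to prescribe frequencies near the integers, but an $A_2$ weight need not be continuous or even bounded.

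\section{Setting and notations}\label{setting}
Let $0<\om_1<\om_2<\dots$ be the frequencies of the string, and let $\phi_k$ be the eigenfunctions, orthonormal in $L^2(\rho\ud x)$:
\[
-(\phi_k)_{xx}=\om_k^2\rho\,\phi_k,\qquad \phi_k(0)=\phi_k(\pi)=0 .
\]
The min-max principle gives $\om_k\asymp k$. The space $D^s$ is the completion of the span of the $\phi_k$ for the norm $\|\sum c_k\phi_k\|_s^2=\sum\om_k^{2s}|c_k|^2$. For every $\rho$ we have $D^0=L^2$, $D^1=H^1_0$ and $D^2=H^2\cap H^1_0$. By interpolation, the spaces $D^s$ with $0\le s\le2$ do not depend on $\rho$. Hence, for $s=1$ and $\sigma\le1$, the inequality \eqref{obs} involves only the usual Sobolev norms.

We write $d:=n-1$ and $\jb j:=1+|j|$. For $x\in\R^d$, $|x|$ is the maximum norm and $\|x\|$ is the distance to $\Z^d$ in this norm. To the instants we associate the vector
\[
\xi:=\frac1\pi(t_1-t_0,\dots,t_d-t_0)\in\R^d .
\]
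The following criterion is that of \cite{Vest}, written for a general density.

\begin{prop}\label{criterion}
The tuple $(t_0,\dots,t_d)$ is strategic with loss $\sigma\ge0$ if and only if there is $c>0$ such that
\begin{equation}\label{dioph}
\|\om_k\xi\|\ge c\,k^{-\sigma},\qquad k=1,2,\dots
\end{equation}
\end{prop}
\begin{proof}
We expand $y(t)=\sum\big(A_k\cos\om_k(t-t_0)+B_k\sin\om_k(t-t_0)\big)\phi_k$. Then
\[
\|y_0\|_s^2+\|y_1\|_{s-1}^2=\sum_k\om_k^{2s}(|A_k|^2+|B_k|^2).
\]
Since $y(t_0)=\sum A_k\phi_k$ and $|\sin\pi x|\asymp\|x\|$, we also have
\[
\sum_{j=0}^d\|y(t_j)\|_r^2\asymp\sum_k\om_k^{2r}\big(|A_k|^2+\|\om_k\xi\|^2|B_k|^2\big).
\]
It remains to compare the two series term by term.
\end{proof}

Replacing $\rho$ by $\lambda^2\rho$ divides the frequencies by $\lambda$. We may therefore assume that $\int_0^\pi\sqrt\rho\ud x=\pi$, and use the travel time $z=\int_0^x\sqrt\rho\in[0,\pi]$ as variable. From now on, a prime denotes $\mathrm d/\mathrm dz$. We call $b(z):=\frac14\log\rho(x)$ the \emph{profile} of the string. The eigenvalue problem becomes
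\begin{equation}\label{SL}
-(e^{2b}\phi')'=\om^2e^{2b}\phi,\qquad \phi(0)=\phi(\pi)=0 .
\end{equation}
Conversely, let $b$ be real and continuous on $[0,\pi]$. The \emph{associated density} is given by
\begin{equation}\label{density}
\rho(x(z))=\lambda^2e^{4b(z)},\qquad x(z)=\frac1\lambda\int_0^ze^{-2b},\qquad \lambda=\frac1\pi\int_0^\pi e^{-2b},
\end{equation}
and its frequencies are those of \eqref{SL}. By the min-max principle, each $\om_k$ depends continuously on $b$ for the uniform norm.

\begin{lem}\label{transfer}${}$
\begin{itemize}
\item[(a)] If $\rho\in H^\beta(0,\pi)$ with $1/2<\beta<2$, then $b\in H^\beta(0,\pi)$.
\item[(b)] If $b$ is $\pi$-periodic and $\|b\|_{C^\beta}\le\ep\le1$ with $0<\beta<2$, then the associated density satisfies $\|\rho-1\|_{C^\beta}\le C_\beta\ep$.
\end{itemize}
\end{lem}
\begin{proof}
The map $x\mapsto z$ is bi-Lipschitz. It preserves $H^\alpha$ for $0<\alpha\le1$ and $C^\alpha$ for $0<\alpha<1$, and so does composition on the left with a smooth function (for continuous elements of these spaces). This proves (a) for $\beta\le1$ and (b) for $\beta<1$.

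For $1<\beta<2$, we apply the same remark to the two sides of $b'(z)=\frac14\rho^{-3/2}\rho_x$. Here we use that $H^1$ functions multiply $H^{\beta-1}$, and that $C^{\beta-1}$ is an algebra.

It remains to prove (b) for $\beta=1$. Then $b$ and $z_x=\sqrt\rho$ are in $C^{3/4}$, so that $z(x\pm h)=z(x)\pm hz_x(x)+O(h^{7/4})$. The second differences of $b(z(x))$ are thus $O(\ep h+\ep h^{21/16})$. Taking the exponential adds the squares of first differences, which are $O(\ep^2h^{3/2})$.
\end{proof}

\section{The frequencies of a rough string}\label{freq}
A \emph{control} is a continuous function $\varpi$ on $\{0\le u\le v\le\pi\}$, vanishing on the diagonal, such that
\[
\varpi(u,z)+\varpi(z,v)\le\varpi(u,v)\quad(u\le z\le v),\qquad \frac{v-u}{2\pi}\le\varpi(u,v)\le1 .
\]
We fix $m\in\{1,2\}$ and $\gamma$ with $1/(m+1)<\gamma<1$. In this section, all constants depend only on $m$ and $\gamma$. For a smooth profile $b$ and an integer $k\ge1$, we set
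\[
X(u,v):=\int_u^vb'(z)e^{-2ikz}\ud z,\qquad Y(u,v):=\int_u^v\overline{X(u,z)}\,b'(z)e^{-2ikz}\ud z .
\]

\begin{prop}\label{shift}
There are $\eta_0,C>0$ with the following property. Let $b$ be smooth, let $\varpi$ be a control and let $0<\eta\le\eta_0$. Assume that $|X|\le\eta\varpi^\gamma$. If $m=2$, assume also that $|Y|\le\eta^2\varpi^{2\gamma}$. Then
\[
\Big|\om_k-k-\frac1\pi\Ima X(0,\pi)\Big|\le C\eta^2 .
\]
\end{prop}

We use a basic estimate of rough path theory \cite{Lyons}. We include a proof, by bisection as in \cite{Davie}. Let $Z$ be a smooth matrix-valued function on $[0,\pi]$. Let $M(u,v)$ solve $\partial_vM=Z'(v)M$ with $M(u,u)=I$, and put
\[
Z_1(u,v):=Z(v)-Z(u),\qquad Z_2(u,v):=\int_u^vZ'(z)Z_1(u,z)\ud z .
\]

\begin{lem}\label{rough}
If $|Z_j|\le(\eta\varpi^\gamma)^j$ in operator norm for $1\le j\le m$, and if $\eta$ is small enough, then $|M-I-Z_1|\le C\eta^2$.
\end{lem}
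\begin{proof}[Proof of Lemma \ref{rough}]
Let $R:=M-I-\sum_{j\le m}Z_j$ and $h:=\eta\varpi^\gamma\le\eta\le1$. Since $Z$ is smooth, $R(u,v)=O((v-u)^{m+1})$. As $\gamma<1$, the function
\[
\Theta(\ell):=\sup_{0<v-u\le\ell}\frac{|R(u,v)|}{h(u,v)^{m+1}}
\]
is continuous and tends to $0$ with $\ell$.

Given $u<v$, choose $z$ between them with $\varpi(u,z)=\varpi(z,v)\le\varpi(u,v)/2$. We have $M(u,v)=M(z,v)M(u,z)$ and
\[
Z_2(u,v)=Z_2(u,z)+Z_2(z,v)+Z_1(z,v)Z_1(u,z).
\]
Expanding the product, we see that $R(u,v)-R(u,z)-R(z,v)$ is the sum of at most three products $Z_iZ_j$ with $i+j>m$, of the products of one $Z_j$ with one $R$, and of $R(z,v)R(u,z)$. Therefore
\[
\kappa\,\Theta\le3+4\eta\Theta+\eta^2\Theta^2,\qquad \kappa:=1-2^{1-(m+1)\gamma}>0 .
\]
For small $\eta$ this excludes the value $\Theta=4/\kappa$. By continuity $\Theta(\pi)<4/\kappa$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{shift}]
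Let $\om=k+\mu$ with $|\mu|\le\eta$. Let $\phi$ solve the equation in \eqref{SL} with $\phi(0)=0$ and $\phi'(0)=\om e^{-b(0)}$. The function $w:=e^b(\phi'/\om+i\phi)$ satisfies $w'=i\om w-b'\overline w$ and $w(0)=1$. Hence $\zeta:=e^{-ikz}w$ solves $\zeta'=Z'\zeta$, where $Z(z)$ is the $\R$-linear map
\[
Z(z):\ \zeta\mapsto i\mu z\,\zeta-X(0,z)\overline\zeta .
\]
We have $|Z_1|\le8\eta\varpi^\gamma$. Moreover
\[
Z_2(u,v)\zeta=\Big(Y(u,v)-\frac{\mu^2(v-u)^2}2\Big)\zeta+i\mu\,\overline\zeta\int_u^v\big(X(z,v)-X(u,z)\big)\ud z,
\]
so that $|Z_2|\le64\eta^2\varpi^{2\gamma}$ if $m=2$. By Lemma \ref{rough},
\begin{equation}\label{zeta}
\zeta(z)=1+i\mu z-X(0,z)+O(\eta^2),\qquad 0\le z\le\pi .
\end{equation}

For small $\eta$, it follows that $|\zeta-1|<1/2$, and that $\Ima\zeta(\pi)$ has the sign of $\mu$ when $\mu=\pm\eta$. So $\zeta(\pi)$ is real for some $\mu\in(-\eta,\eta)$, and \eqref{zeta} gives $\pi\mu=\Ima X(0,\pi)+O(\eta^2)$.

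For this $\mu$, the argument $\theta=kz+\arg\zeta$ of $w$ goes from $0$ to $k\pi$. Since $\theta'=\om+b'\sin2\theta$, it crosses the multiples of $\pi$ only upwards. Thus $\phi$ is an eigenfunction with exactly $k-1$ interior zeros, and $k+\mu=\om_k$ by Sturm's theorem.
\end{proof}

Now let $b$ be only continuous. Put $p_0:=(b(\pi)-b(0))/\pi$. For $j\neq0$, let $p_j$ be $2ij$ times the coefficient of $e^{2ijz}$ in the Fourier series of the $\pi$-periodic function $b(z)-p_0z$. For smooth $b$, the $p_j$ are the Fourier coefficients of $b'$. In particular,
\begin{equation}\label{cosine}
b(z)=\sum_{j\ge1}\frac{c_j}j\cos2jz\quad\Longrightarrow\quad p_0=0,\quad p_{\pm j}=\pm ic_j .
\end{equation}

\begin{prop}\label{sobolev}
Let $1/2<\gamma<1$, let $b$ be continuous and set
\[
\eta_k^2:=\sum_{j\in\Z}|p_j|^2\jb{j-k}^{2\gamma-2}.
\]
There are $\eta_*,C>0$ such that $\eta_k\le\eta_*$ implies $|\om_k-k-\Ima p_k|\le C\eta_k^2$.
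\end{prop}
\begin{proof}
Replacing $b-p_0z$ by its Fej\'er means does not increase $\eta_k$, and these means converge uniformly. So we may assume that $b$ is smooth and nonconstant. Then
\[
X(z):=X(0,z)=p_kz+\sum_{j\ne k}p_j\frac{e^{2i(j-k)z}-1}{2i(j-k)} .
\]
Consider the Gagliardo seminorms
\[
[X]^2_{u,v}:=\int_u^v\!\!\int_u^v\frac{|X(z)-X(\tilde z)|^2}{|z-\tilde z|^{1+2\gamma}}\ud z\ud\tilde z .
\]
Parseval's identity gives $[X]_{0,\pi}\le C\eta_k$. The Sobolev embedding and a scaling give $|X(u,v)|\le C(v-u)^{\gamma-1/2}[X]_{u,v}$. As in \cite{FV}, we introduce the control
\[
\varpi(u,v):=\frac{v-u}{2\pi}+\frac{[X]^2_{u,v}}{2[X]^2_{0,\pi}},
\]
for which $|X(u,v)|\le C\eta_k\varpi(u,v)^\gamma$. Since $X(0,\pi)=\pi p_k$, Proposition \ref{shift} with $m=1$ gives the result.
\end{proof}

\section{The optimal loss}\label{optimal}
\begin{thm}\label{main}
Let $n\ge2$ and $\beta>0$, and let $\sigma_n(\beta)$ be given by \eqref{sigman}.
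\begin{itemize}
\item[(a)] If a positive continuous density belongs to $C^\beta$ or to $H^\beta$, there is no strategic $n$-tuple with loss $\sigma<\sigma_n(\beta)$.
\item[(b)] There are positive densities, arbitrarily close to $1$ in $C^\beta$, that have a strategic $n$-tuple with loss $\sigma_n(\beta)$.
\end{itemize}
\end{thm}

\begin{proof}[Proof of Theorem \ref{main} (a)]
Let $0\le\sigma<\tau<\sigma_n(\beta)$. The function $\sigma_n$ is continuous, and constant on $[2,\infty)$, while $C^\beta\subset H^{\tilde\beta}$ for $\tilde\beta<\beta$. After decreasing $\beta$, we may thus assume that $\rho\in H^\beta$ with $1/2<\beta<2$ and $\beta\ne3/2$. By Lemma \ref{transfer}, $b\in H^\beta$. Subtracting a polynomial of degree at most $2$ matches the traces at $0$ and $\pi$, and leaves a periodic $H^\beta$ function. Hence
\[
p_j=g_j+O(\jb j^{-1}),\qquad \sum_j\jb j^{2\beta-2}|g_j|^2<\infty .
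\]
Since $(n+1)\tau<2\beta-1$ and $\tau<1$, we can choose $\gamma\in(1/2,1)$ with
\begin{equation}\label{gamma}
2\gamma\le2\beta-(n+1)\tau,\qquad 2\gamma\le2-\tau .
\end{equation}

1. \emph{Few frequencies move by more than $Ck^{-\tau}$.} Put
\[
G_k:=\sum_{|j|\ge k/2}|g_j|^2\jb{j-k}^{2\gamma-2},\qquad \mathcal E:=\{k\ge1:G_k>k^{-2\tau}\}.
\]
The terms $g_j$ with $|j|<k/2$ contribute $O(k^{2\gamma-2\min(\beta,1)})$ to $\eta_k^2$, and the terms $O(\jb j^{-1})$ contribute $O(k^{2\gamma-2})$. By \eqref{gamma},
\[
\eta_k^2\le C(G_k+k^{-\tau}),\qquad |p_k|\le G_k^{1/2}+C/k .
\]
Proposition \ref{sobolev} then yields
\begin{equation}\label{stay}
|\om_k-k|\le Ck^{-\tau}\qquad\text{for all large }k\notin\mathcal E .
\end{equation}
Set $a:=(n+1)\tau-1>-1$. Using \eqref{gamma} again,
\begin{align*}
\sum_{k\in\mathcal E}k^{d\tau-1}\le\sum_{k\ge1}k^aG_k&=\sum_j|g_j|^2\sum_{1\le k\le2|j|}k^a\jb{j-k}^{2\gamma-2}\\
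&\le C\sum_j|g_j|^2\jb j^{a+2\gamma-1}<\infty .
\end{align*}
As $d\tau<1$, Kronecker's lemma gives $\#(\mathcal E\cap[1,K])=o(K^{1-d\tau})$.

2. \emph{Many integers are resonant.} Let $\xi\in\R^d$. Divide $\R^d/\Z^d$ into $\lceil K^\tau\rceil^d$ equal cubes. One of them contains at least $2^{-d}K^{1-d\tau}$ of the points $l\xi$, $0\le l\le K$. Subtracting the smallest of these indices from the others, we find at least $2^{-d}K^{1-d\tau}-1$ integers $k\in[1,K]$ with $\|k\xi\|\le K^{-\tau}\le k^{-\tau}$.

By step 1, infinitely many $k\notin\mathcal E$ satisfy $\|k\xi\|\le k^{-\tau}$. For these, \eqref{stay} gives $\|\om_k\xi\|\le Ck^{-\tau}$. Since $\tau>\sigma$, the condition \eqref{dioph} fails.
\end{proof}

For part (b), we fix a badly approximable vector $\xi\in\R^d$, that is,
\begin{equation}\label{bad}
\|k\xi\|\ge c_0k^{-1/d},\qquad k=1,2,\dots
\end{equation}
For instance, $\xi=(2^{1/n},\dots,2^{d/n})$ is such a vector \cite[p. 79]{Cassels}. We need trigonometric polynomials with square-root cancellation, supported on the resonant integers.

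\begin{lem}\label{flat}
Let $0<\sigma<1/d$ and $K\ge1$. Let $S$ be any set of integers $k\in[K,2K)$ with $\|k\xi\|\le K^{-\sigma}$. There are signs $\delta_k=\pm1$ such that
\[
\Big|\sum_{k\in S}\delta_k\cos2kz\Big|\le CK^{(1-d\sigma)/2},\qquad z\in\R,
\]
where $C$ depends only on $n$ and $c_0$.
\end{lem}

The proof relies on J. Spencer's theorem \cite{Spencer}: \emph{given at most $L$ linear forms in at most $L$ variables, with coefficients in $[-1,1]$, there is a vector of signs at which all of them are bounded by $C\sqrt L$, with $C$ absolute.} Its use to construct flat polynomials is also due to Spencer. To have few enough forms, we first place $S$ in a generalized arithmetic progression, by the usual lattice argument.

\begin{proof}[Proof of Lemma \ref{flat}]
Let $N:=K^{(1-d\sigma)/n}\ge1$. The lattice
\[
\Lambda:=\big\{\big(k/K,\ K^\sigma(k\xi-l)\big):k\in\Z,\ l\in\Z^d\big\}\subset\R^n
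\]
has covolume $N^{-n}$. Let $v\in\Lambda\setminus\{0\}$. If $k\ne0$, then \eqref{bad} gives $c_0^d\le|k|\,\|k\xi\|^d\le(N|v|)^n$. If $k=0$, then $|v|\ge1$. In both cases $|v|\ge c/N$.

By Hermite's reduction theorem, $\Lambda$ has a basis $v_1,\dots,v_n$ with $\prod|v_i|\le CN^{-n}$. By Cramer's rule, the coordinates of any $v=\sum a_iv_i$ satisfy $|a_i|\le C|v|/|v_i|\le CN|v|$. Each $k\in S$ gives a vector of $\Lambda$ of norm at most $2$. Consequently there are $q\in\Z^n$ and an integer $1\le D\le CN$ such that
\[
k=a(k)\cdot q,\qquad a(k)\in\Z^n,\quad|a(k)|\le D\qquad(k\in S).
\]
In particular $\#S\le(2D+1)^n$.

The polynomial $Q(\theta):=\sum_{k\in S}\delta_k\cos(a(k)\cdot\theta)$ has degree at most $D$ in each of its $n$ variables. By Bernstein's inequality, its supremum is at most twice its maximum modulus on the regular grid of $(\R/2\pi\Z)^n$ with $L=(8nD)^n$ points. Spencer's theorem gives signs for which this maximum is at most $C\sqrt L\le CN^{n/2}$. We conclude by taking $\theta=2zq$.
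\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (b)]
If $\beta\ge n/(n-1)$, then $\sigma_n(\beta)=1/d$ and we take $\rho=1$ with \eqref{bad}, as in \cite{Vest}. The case $\beta\le1/2$ follows from Theorem \ref{RS} below, whose proof does not use the present section. So we assume that $1/2<\beta<n/(n-1)$. Then $\beta<2$ and
\[
\sigma:=\sigma_n(\beta)=\frac{2\beta-1}{n+1}\in\Big(0,\frac1d\Big).
\]

Let $0<\ep\le1/(4|\xi|)$. For $K=1,2,4,\dots$, set
\[
S_K:=\big\{k\in[K,2K)\cap\Z:\ \|k\xi\|\le\tfrac12\ep|\xi|K^{-\sigma}\big\}.
\]
Take the signs given by Lemma \ref{flat} for each $S_K$, and define
\[
b(z):=\ep\sum_KK^{-1-\sigma}\sum_{k\in S_K}\delta_k\cos2kz .
\]
The block of index $K$ has frequencies at most $4K$. It is bounded by
\[
C\ep K^{-1-\sigma+(1-d\sigma)/2}=C\ep K^{-\beta}.
\]
Hence $\|b\|_{C^\beta}\le C\ep$. For small $\ep$, Lemma \ref{transfer} shows that the associated density satisfies $\|\rho-1\|_{C^\beta}\le C\ep$.

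In the notation \eqref{cosine}, for $K\le k<2K$ we have $\ep K^{-\sigma}\le|c_k|\le2\ep K^{-\sigma}$ if $k\in S_K$, and $c_k=0$ otherwise. Choose $\gamma$ with $0<2\gamma-1<\min(\sigma,1-\sigma)$, and put $\nu:=\sigma+2\gamma-1$. Then $\nu<2\sigma$. The exponents $\nu$ and $2-2\gamma$ lie in $(0,1)$ and their sum is $1+\sigma$. Therefore
\[
\eta_k^2\le C\ep^2\sum_j\jb j^{-\nu}\jb{j-k}^{2\gamma-2}\le C\ep^2k^{-\sigma}.
\]
For small $\ep$, Proposition \ref{sobolev} applies to every $k\ge1$:
\[
|\om_k-k-c_k|\le C\ep^2k^{-\sigma}.
\]

If $k\in S_K$, then $|c_k\xi|\le1/2$, so that
\[
\|(k+c_k)\xi\|\ge|c_k|\,|\xi|-\|k\xi\|\ge\tfrac12\ep|\xi|K^{-\sigma}.
\]
If $k\in[K,2K)\setminus S_K$, the same lower bound holds because $c_k=0$. In both cases
\[
\|\om_k\xi\|\ge\big(\tfrac12\ep-C\ep^2\big)|\xi|\,k^{-\sigma}.
\]
For small $\ep$ this is \eqref{dioph}, and the instants $0,\pi\xi_1,\dots,\pi\xi_d$ are strategic.
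\end{proof}

\begin{rks}${}$
\begin{itemize}
\item For $\beta>1/2$, the infimum of the loss over $H^\beta$ is also $\sigma_n(\beta)$, since $C^{\tilde\beta}\subset H^\beta$ for $\tilde\beta>\beta$. Likewise, the infimum over Lipschitz densities is $1/(n+1)$. We do not claim that these infima are attained.
\item The density in (b) is designed for the chosen instants. The theorem does not say that a typical rough string is easier to observe.
\end{itemize}
\end{rks}

\section{Observability without loss ($\beta=1/2$)}\label{noloss}
For an integer $j\ge0$ with binary expansion $\sum d_l2^l$, let $\alpha_j:=(-1)^{\sum d_ld_{l+1}}$. This is the Rudin--Shapiro sequence \cite{Rudin}. We consider the profile
\[
b_\ep(z):=\ep\sum_{j\ge1}\frac{\alpha_j}j\cos2jz
\]
and the associated density $\rho_\ep$ given by \eqref{density}.

\begin{thm}\label{RS}${}$
\begin{itemize}
\item[(a)] There are absolute constants $\ep_0,C>0$ such that, for $0<\ep\le\ep_0$, we have $\|\rho_\ep-1\|_{C^{1/2}}\le C\ep$ and
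\[
|\om_k-k-\ep\alpha_k|\le C\ep^2,\qquad k=1,2,\dots
\]
\item[(b)] If $(t_1-t_0)/\pi$ is a nonzero rational number, then $(t_0,t_1)$ is strategic with no loss for $\rho_\ep$, for all sufficiently small $\ep>0$.
\item[(c)] For any $t_0\ne t_1$, there are densities arbitrarily close to $1$ in $C^{1/2}$ for which $(t_0,t_1)$ is strategic with no loss.
\end{itemize}
\end{thm}

Here the series $\eta_k$ of Proposition \ref{sobolev} diverges, and we must estimate the second iterated integral $Y$. We use two properties of the odd sequence $\tilde\alpha_j:=\operatorname{sgn}(j)\alpha_{|j|}$, $j\in\Z$. The first is classical. Bounds of the second kind are known as well (see \cite{MS}).

\begin{lem}\label{corr}
For every finite interval $I\subset\Z$, every $x\in\R$ and every integer $m\ne0$,
\[
\Big|\sum_{j\in I}\tilde\alpha_je^{ijx}\Big|\le C|I|^{1/2},\qquad \Big|\sum_{j\in I}\tilde\alpha_j\tilde\alpha_{j+m}\Big|\le C(|m|\,|I|)^{1/2}.
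\]
\end{lem}
\begin{proof}[Proof of Lemma \ref{corr}]
Let $P_0=Q_0=1$, $P_{l+1}=P_l+e^{i2^lx}Q_l$ and $Q_{l+1}=P_l-e^{i2^lx}Q_l$. Then $|P_l|^2+|Q_l|^2=2^{l+1}$. The sum of $\alpha_je^{ijx}$ over a block $[q2^l,(q+1)2^l)$ has modulus $|P_l|$ or $|Q_l|$. An interval of nonnegative integers is a disjoint union of such blocks, with at most two of each length. This gives the first estimate.

For the second, we may assume that $0<m\le|I|$. Discarding at most $m+1$ indices and using the symmetry, we may also assume that $I$ consists of positive integers. For $j\ge0$, let $l$ be the highest position at which the binary digits of $j$ and $j+m$ differ. Let $j^*$ be obtained from $j$ by changing the digit in position $l+1$. Then $j^*+m$ is obtained from $j+m$ by the same change. So $j\mapsto j^*$ is an involution, and
\[
\alpha_{j^*}\alpha_{j^*+m}=-\alpha_j\alpha_{j+m},
\]
because the digits of $j$ and $j+m$ differ in position $l$ and agree in position $l+2$.

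Let $T$ be the power of $2$ with $\sqrt{m|I|}\le T<2\sqrt{m|I|}$. We have $|j^*-j|\le T$ unless $(j,j+m]$ contains a multiple of $T$. Hence $j^*\in I$ for all but at most $m(|I|/T+1)+2T$ indices $j\in I$. The other terms cancel in pairs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{RS}]
By Lemma \ref{corr} and Abel summation, the sum defining $b_\ep$, restricted to any interval within $[K,2K)$, is $O(\ep K^{-1/2})$. So the series converges uniformly and $\|b_\ep\|_{C^{1/2}}\le C\ep$. Lemma \ref{transfer} gives the bound on $\rho_\ep$.

Fix $k$. By the continuity of $\om_k$, it suffices to prove the frequency estimate for the partial sum $b$ of order $N\ge2k$, with constants independent of $k$ and $N$. By \eqref{cosine},
\[
b'(z)e^{-2ikz}=i\ep\sum_ja_je^{2ijz},\qquad a_j:=\begin{cases}\tilde\alpha_{j+k}&\text{if }|j+k|\le N,\\0&\text{otherwise.}\end{cases}
\]
The sequence $(a_j)$ satisfies both estimates of Lemma \ref{corr}. For $L=1,2,4,\dots$, put
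\[
f_L(z):=\sum_{|j|\le L}a_je^{2ijz},\qquad F_L(z):=\sum_{L<|j|\le2L}\frac{a_j}{2ij}e^{2ijz}.
\]
Then $F_L'=f_{2L}-f_L$ and, by Abel summation,
\begin{equation}\label{fF}
|f_L|\le CL^{1/2},\qquad|F_L|\le CL^{-1/2}.
\end{equation}
Fix $0\le u<v\le\pi$. Let $h:=v-u$, and let $L_0$ be the power of $2$ with $L_0\le\pi/h<2L_0$. For $L\ge L_0$, set
\[
X_L(z):=\int_u^zf_L,\qquad Y_L:=\int_u^v\overline{X_L}\,f_L .
\]
For large $L$ we have $X(u,v)=i\ep X_L(v)$ and $Y(u,v)=\ep^2Y_L$.

1. \emph{Estimate of $X$.} Since $X_{2L}=X_L+F_L-F_L(u)$, the bounds \eqref{fF} give
\begin{equation}\label{XL}
|X_L(z)|\le ChL_0^{1/2}+CL_0^{-1/2}\le Ch^{1/2},\qquad u\le z\le v .
\end{equation}

2. \emph{Estimate of $Y$.} By \eqref{fF} and \eqref{XL}, $|Y_{L_0}|\le Ch$. An integration by parts gives
\[
Y_{2L}-Y_L=\int_u^v\overline{F_L}f_{2L}-\int_u^vF_L\overline{f_L}+\overline{X_L(v)}F_L(v)-\overline{F_L(u)}X_{2L}(v).
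\]
The last two terms are $O(h^{1/2}L^{-1/2})$, and their sum over $L\ge L_0$ is $O(h)$.

It remains to integrate $G:=\overline{F_L}f_{\tilde L}$ for $\tilde L\in\{L,2L\}$. By \eqref{fF}, $|G|\le C$. The coefficient of $e^{2imz}$ in $G$ is
\[
\widehat G_m=\frac i2\sum_{L<|j|\le2L,\ |j+m|\le\tilde L}\frac{a_ja_{j+m}}j .
\]
For $m\ne0$, Lemma \ref{corr} and Abel summation give $|\widehat G_m|\le C(|m|/L)^{1/2}$. We use this bound for $|m|\le\sqrt L$. For larger $|m|$ we use the Cauchy--Schwarz inequality and $\sum|\widehat G_m|^2\le C$. We obtain
\[
\Big|\int_u^v(G-\widehat G_0)\Big|\le\sum_{m\ne0}\frac{|\widehat G_m|}{|m|}\le CL^{-1/4}.
\]
This integral is also $O(h)$, hence it is $O(h^{4/5}L^{-1/20})$. Its sum over $L$ is $O(h^{4/5})$.

Finally, $\widehat G_0=0$ if $\tilde L=L$, while
\[
\widehat G_0=\frac i2\sum_{L<j\le2L}\frac{a_j^2-a_{-j}^2}j\qquad\text{if }\tilde L=2L .
\]
For $j>0$, we have $a_j^2=a_{-j}^2$ unless $j=k$ or $N-k<j\le N+k$. The sum of $1/j$ over these indices is at most $3$. So the means $\widehat G_0$ contribute $O(h)$ in total.

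We have proved that
\[
|X(u,v)|\le C\ep(v-u)^{1/2},\qquad|Y(u,v)|\le C\ep^2(v-u)^{4/5}.
\]
Proposition \ref{shift} applies with $m=2$, $\gamma=2/5$, $\varpi=(v-u)/\pi$ and $\eta=C\ep$. As $X(0,\pi)=i\pi\ep\alpha_k$, this proves (a).

3. \emph{Proof of (b) and (c).} Let $\xi=l/q$ with integers $l\ne0$ and $q\ge1$. For small $\ep$, part (a) gives $\ep/2\le|\om_k-k|\le2\ep\le1/(2|l|)$ for all $k$. Hence
\[
\|\om_k\xi\|\ge\frac1q\|l\om_k\|=\frac{|l|}q|\om_k-k|\ge\frac{|\xi|\ep}2 ,
\]
which is \eqref{dioph} with $\sigma=0$. For (c), choose $\lambda$ close to $1$ with $(t_1-t_0)/(\lambda\pi)\in\Q$, and then take the density $\lambda^2\rho_\ep$ with $\ep$ small.
\end{proof}

\begin{rks}${}$
\begin{itemize}
\item The pair $(0,\pi)$ is useless for the classical string, since then $y(\pi,x)=-y(0,\pi-x)$. It is strategic with no loss for every $\rho_\ep$ with $\ep>0$ small.
\item In cases (b) and (c), $|\sin\om_k(t_1-t_0)|$ is bounded from below. Solving mode by mode, we see that $(y_0,y_1)\mapsto(y(t_0),y(t_1))$ is an isomorphism from $H^1_0\times L^2$ onto $H^1_0\times H^1_0$. This is the well-posedness of the Dirichlet problem announced in the introduction.
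\item For the same strings and $t_0<t_1$, two impulses in $L^2$ bring any state of $H^1_0\times L^2$ to rest. The first one changes the velocity at $t_0$ so that $y(t_1)=0$, and the second one cancels the velocity at $t_1$. The corresponding result of \cite{Vest} for $\rho=1$ requires data in $D^2\times D^1$.
\end{itemize}
\end{rks}

\section{Sharpness of the modulus $h^{1/2}$}\label{endpoint}
\begin{thm}\label{little}
Let $\rho$ be positive and continuous, and assume that
\begin{equation}\label{oh}
\int_0^{\pi-h}|\rho(x+h)-\rho(x)|^2\ud x=o(h)\qquad\text{as }h\to0^+.
\end{equation}
Then no finite set of instants is strategic with no loss.
\end{thm}

The hypothesis holds if $\rho$ has modulus of continuity $o(h^{1/2})$, and also if $\rho$ is continuous and of bounded variation. We will show that most frequencies remain close to the integers. The idea of bounding the transmission coefficient at an imaginary frequency by the mean oscillation of the profile comes from the Szeg\H o theory of strings, see \cite{BDen}.

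For $\om\in\C$, consider the solution of
\[
\phi'=\om e^{-2b}\psi,\qquad\psi'=-\om e^{2b}\phi,\qquad\phi(0)=e^{-b(0)},\quad\psi(0)=-ie^{b(0)} .
\]
Put $U:=(e^b\phi+ie^{-b}\psi)/2$ and $V:=(e^b\phi-ie^{-b}\psi)/2$. The function $A(\om):=e^{i\pi\om}U(\pi)$ is entire. It equals $1$ for the classical string.

\begin{lem}\label{transm}
We have $|A(\om)|\ge1$ for $\Ima\om\ge0$, and $|V(\pi)|^2=|A(\om)|^2-1$ for real $\om$. Under the hypothesis \eqref{oh}, $A(i\kappa)\to1$ as $\kappa\to+\infty$.
\end{lem}
\begin{proof}[Proof of Lemma \ref{transm}]
The function $J:=|U|^2-|V|^2=\Ima(\phi\overline\psi)$ satisfies $J(0)=1$ and
\[
J'=(\Ima\om)\big(e^{2b}|\phi|^2+e^{-2b}|\psi|^2\big)\ge2(\Ima\om)J\qquad(\Ima\om\ge0).
\]
So $J(\pi)\ge e^{2\pi\Ima\om}$, with equality for real $\om$. This gives the first two assertions.

For $\om=i\kappa$, the functions $\phi$ and $\chi:=i\psi$ are positive. Define $u$ by $e^{2u}=e^{2b}\phi/\chi$. Then $u(0)=0$, $(\log\phi)'=\kappa e^{-2u}$, $(\log\chi)'=\kappa e^{2u}$ and $U=\sqrt{\phi\chi}\cosh u$. It follows that
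\begin{equation}\label{riccati}
(u-b)'=-\kappa\sinh2u,\qquad A(i\kappa)=\cosh u(\pi)\,\exp\Big(2\kappa\int_0^\pi\sinh^2u\Big).
\end{equation}
It suffices to prove that $\|u\|_{L^\infty}\to0$ and $\kappa\|u\|_{L^2}^2\to0$.

Since $x\mapsto z$ is bi-Lipschitz, \eqref{oh} implies
\[
\iint_{|z-\tilde z|\le h}|b(z)-b(\tilde z)|^2\ud z\ud\tilde z=o(h^2).
\]
Extend $b$ by even reflection at $0$ and $\pi$. Let $\tilde b$ be its mollification at the scale $1/\kappa$, and let $\Delta:=b-\tilde b$. The last estimate and the uniform continuity of $b$ give
\[
\|\Delta\|_{L^2}+\kappa^{-1}\|\tilde b'\|_{L^2}=o(\kappa^{-1/2}),\qquad\|\Delta\|_{L^\infty}+\kappa^{-1}\|\tilde b'\|_{L^\infty}=o(1).
\]
Write $\sinh2u=2\lambda u$, where $\lambda(z)\ge1$. By \eqref{riccati}, the function $g:=u-\Delta$ solves
\[
g'+2\kappa\lambda g=\tilde b'-2\kappa\lambda\Delta,\qquad g(0)=-\Delta(0).
\]
The variation of constants formula first gives $\|g\|_{L^\infty}\le2\|\Delta\|_{L^\infty}+\|\tilde b'\|_{L^\infty}/2\kappa\to0$. Hence $\|u\|_{L^\infty}\to0$, and $\lambda\le2$ for large $\kappa$. The same formula then gives
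\[
|g(z)|\le|\Delta(0)|e^{-2\kappa z}+\int_0^ze^{-2\kappa(z-\tilde z)}\big(|\tilde b'(\tilde z)|+4\kappa|\Delta(\tilde z)|\big)\ud\tilde z .
\]
By Young's inequality $\|g\|_{L^2}=o(\kappa^{-1/2})$, and the same holds for $u=g+\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{little}]
The function $F:=1/A$ is holomorphic and bounded by $1$ on the closed upper half-plane. Thus $|1-F|^2\le2(1-\operatorname{Re}F)$, and Poisson's formula at $i\kappa$ yields
\[
\frac1\kappa\int_0^\kappa|1-F(\om)|^2\ud\om\le4\pi\big(1-F(i\kappa)\big)\longrightarrow0 .
\]
For $\om>0$, put $W(\om):=e^{b(\pi)}\Ima\phi(\pi)$. The function $\Ima\phi$ is a nontrivial solution of the equation in \eqref{SL} that vanishes at $0$. So each positive zero of $W$ is a frequency. Since $e^b\phi=U+V$, Lemma \ref{transm} gives
\[
|W(\om)+\sin\pi\om|\le|A(\om)-1|+\big(|A(\om)|^2-1\big)^{1/2}.
\]
Therefore, for $0<\delta<1/4$, the set $E$ of those $\om>0$ with $|W(\om)+\sin\pi\om|\ge\delta$ has density zero.

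On the two intervals $k\pm[\delta,2\delta]$, the function $\sin\pi\om$ has opposite signs and modulus at least $2\delta$. If neither interval is contained in $E$, then $W$ changes sign and some frequency lies within $2\delta$ of $k$. This is the case for all integers $k$ outside a set of density zero.

Let $\xi\in\R^d$. By the pigeonhole argument of section \ref{optimal}, the integers $k$ with $\|k\xi\|\le\delta$ have positive lower density. So one of them lies within $2\delta$ of a frequency $\om_j$, and $\|\om_j\xi\|\le(1+2|\xi|)\delta$. As $\delta$ is arbitrary, \eqref{dioph} fails for $\sigma=0$.
\end{proof}

\end{document}
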